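# A Sharp Threshold for the Local Convergence of the Unsafeguarded Modified Barzilai–Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Barzilai–Borwein method of Zheng and Zheng is considered with a constant parameter $\gamma\in(0,1)$, an exact line search in the first iteration, and no safeguard afterwards. It is shown to converge locally for every strongly convex $C^2$ function with Hessian $A$ at the minimizer if and only if the condition number $\kappa$ of $A$ is less than $1/(1-\gamma)$. For every other $A$, a function is constructed whose Hessian is everywhere as close to $A$ as desired, and for which the method fails on an open set of starting points accumulating at the minimizer. In two dimensions, this set has upper density at least $1-O(\kappa^{-1/2})$ at the minimizer. Except for two values of $\kappa$, a $C^\infty$ counterexample is also given, without the density estimate.

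**Keywords** BB gradient method · Two-step secant condition · Local convergence · Counterexample

**Mathematics Subject Classification** 65K05 · 90C25 · 90C53

## 1 Introduction

We consider the minimization of a strongly convex function by gradient methods without line search. The stepsizes of such methods are usually designed for quadratics. Since a twice continuously differentiable function is nearly quadratic around its minimizer, one expects convergence on quadratics to carry over to local convergence in general.

This expectation is correct for the method of Barzilai and Borwein [1] (the BB method). Raydan [2] proved its convergence on strictly convex quadratics. Dai and Liao [3] established an R-linear rate and deduced local convergence for general functions, and the cyclic BB method was treated in [4]. Recently, Yang and Yuan [5] obtained the sharp local rate of the BB method under an assumption that covers every strongly convex $C^2$ function. The known negative results leave local convergence intact. Burdakov, Dai and Huang [6] showed that the BB method need not converge globally on a strongly convex function, and Li, Jiang and Hong [7] found open sets of quadratic problems on which it is not superlinear.

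Using the multi-step secant condition of Ford and Moghrabi [8], Zheng and Zheng [9] introduced a modified BB (MBB) method with a positive parameter $\gamma$. They studied it on quadratics, reported good results for $\gamma=0.2$, and closed by suggesting its stepsize as a replacement for the BB stepsize in unconstrained optimization. To our knowledge, its local convergence in that setting has not been determined.

We settle this question for constant $\gamma\in(0,1)$ and an exact first step. Local convergence is guaranteed precisely when the condition number at the minimizer is below $1/(1-\gamma)$, which is $1.25$ for $\gamma=0.2$. From this value on, the iterates can stay away from the minimizer forever, although the function is almost quadratic and all stepsizes are positive. In our ill-conditioned planar $C^2$ examples, this happens for most starting points in a sequence of discs shrinking to the minimizer. The results concern the pure iteration, without stepsize bounds or further line searches.

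Section 2 states the method and some identities. Section 3 proves local convergence below the threshold. The counterexamples are constructed in Sect. 4, and Sect. 5 concludes.

## 2 Modified BB Gradient Method

Let $f\in C^2(\mathbb R^n)$ be strongly convex, with minimizer $x_*$. Let $A=\nabla^2f(x_*)$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We fix $\gamma\in(0,1)$ and write
$$\theta=1-\gamma,\qquad \kappa=\frac{\lambda_n}{\lambda_1},\qquad Q(x)=\tfrac12x^TAx,\qquad \mathcal R_M(r)=\frac{r^TMr}{r^Tr}.$$
With $g_k=\nabla f(x_k)$, the iteration is
$$x_{k+1}=x_k-\alpha_k^{-1}g_k. \tag{1}$$
As in [9], we call $\alpha_k$ the stepsize, so a small $\alpha_k$ means a long step.

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The MBB stepsize [9, Eq. (4)] is $\alpha_{k+1}=r_k^Tw_k/r_k^Tr_k$, where $r_k=s_k-\psi_ks_{k-1}$ and $w_k=y_k-\psi_ky_{k-1}$. The constant parameter $\gamma$ corresponds to $\psi_k=\gamma\alpha_{k-1}/\alpha_k$. Multiplying both vectors by $-\alpha_k$ gives
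$$\alpha_{k+1}=\frac{\hat r_k^T\hat w_k}{\|\hat r_k\|^2},\qquad \hat r_k=g_k-\gamma g_{k-1},\qquad \hat w_k=h_k-\gamma h_{k-1}. \tag{2}$$
Here $h_k=\alpha_k(g_k-g_{k+1})=H_kg_k$, and $H_k$ is the mean of $\nabla^2f$ on the segment $[x_k,x_{k+1}]$.

From a starting point $x_0$, we obtain $\alpha_0$ by exact line search, that is, from $g_1^Tg_0=0$. We take for $\alpha_1$ the BB stepsize $s_0^Ty_0/s_0^Ts_0$, which equals $\alpha_0$. The method stops if $g_k=0$.

In the proofs we also run (1)–(2) from an arbitrary *state* $(x_k,\alpha_k,\alpha_{k+1})$. The next state depends continuously on it as long as no denominator vanishes, and smoothly if $f$ is smooth. Replacing $f$ by $\sigma^2f(\cdot/\sigma)$ scales the iterates and gradients by $\sigma$ and preserves the stepsizes.

Let $M$ be any symmetric matrix and put $E_k=g_k-Mx_k$. Then $h_k=Mg_k+\alpha_k(E_k-E_{k+1})$, and hence
$$\alpha_{k+1}=\mathcal R_M(\hat r_k)+\frac{\hat r_k^T\left[\alpha_k(E_k-E_{k+1})-\gamma\alpha_{k-1}(E_{k-1}-E_k)\right]}{\|\hat r_k\|^2}. \tag{3}$$
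In particular, if $\nabla f$ agrees at $x_k,x_{k+1},x_{k+2}$ with the gradient of one quadratic with Hessian $M$, then
$$g_{k+1}=(I-M/\alpha_k)g_k,\qquad \hat r_{k+1}=(\theta I-M/\alpha_k)g_k,\qquad \alpha_{k+2}=\mathcal R_M(\hat r_{k+1}). \tag{4}$$
Finally, the identity $\hat w_k-\alpha_{k-1}\hat r_k=h_k-\theta\alpha_{k-1}g_k$ gives
$$|\alpha_{k+1}-\alpha_{k-1}|\le(\|H_k\|+|\alpha_{k-1}|)\,\frac{\|g_k\|}{\|\hat r_k\|}. \tag{5}$$

By (4), $\hat r_{k+1}$ can be much shorter than $g_k$ when $\theta\alpha_k$ is close to an eigenvalue. The last term of (3) is then no longer negligible. For stepsizes in $[\lambda_1,\lambda_n]$, arbitrarily strong cancellation is possible exactly when $\theta\kappa\ge1$.

## 3 Convergence Analysis

In this section $\theta\kappa<1$. We adapt Raydan's induction [2] and then compare with the quadratic model, as in [3–5]. Fix a compact interval $\mathcal K\subset(0,\lambda_1/\theta)$ containing $[\lambda_1,\lambda_n]$ in its interior.

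**Lemma 3.1** *Let $\theta\kappa<1$, and let nonzero vectors $g_k$ satisfy (4) for all $k\geq 0$, with $M=A$ and $\alpha_0,\alpha_1\in\mathcal K$. Then $g_k\to0$.*

*Proof* We have $\alpha_k\in[\lambda_1,\lambda_n]$ for $k\ge2$. Hence all the numbers $|\theta-\lambda_i/\alpha_k|$ lie between two positive constants. Put $d_i^k=v_i^Tg_k$, and assume inductively that $\delta_k=(\sum_{j<i}(d_j^k)^2)^{1/2}\to0$.

There is a constant $C$ such that, if $|d_i^k|\ge C\delta_k$, the first $i-1$ coordinates contribute at most one third of $\|\hat r_{k+1}\|^2$. In this case $\alpha_{k+2}\ge\frac23\lambda_i$, so $|d_i^{k+3}|\le c|d_i^{k+2}|$ with $c=\max\{\frac12,1-\frac1\kappa\}$. Otherwise $|d_i^{k+3}|\le C'\delta_k$ for another constant $C'$. In both cases
$$|d_i^{k+3}|\le c|d_i^{k+2}|+C'\delta_k,$$
and therefore $d_i^k\to0$. □

**Theorem 3.1** *Let $f$ be a strongly convex $C^2$ function with $(1-\gamma)\kappa<1$. For every $x_0$ sufficiently close to $x_*$, the MBB method is well defined, and it either stops at $x_*$ or converges to $x_*$ R-linearly.*

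*Proof* Work in a ball about $x_*$ on which $\|\nabla^2f-A\|\le\varepsilon$. If $\varepsilon$ is small and $\alpha_k,\alpha_{k+1}\in\mathcal K$, then
$$\|\hat r_{k+1}\|=\|(\theta I-H_k/\alpha_k)g_k\|\ge c\|g_k\|,\qquad \|\hat w_{k+1}-A\hat r_{k+1}\|\le C\varepsilon\|g_k\|,$$
with $c,C>0$ independent of $\varepsilon$. Thus $\alpha_{k+2}=\mathcal R_A(\hat r_{k+1})+O(\varepsilon)$ lies in $\mathcal K$. Also $\alpha_0=\alpha_1=\mathcal R_{H_0}(g_0)\in\mathcal K$.

There exist $\varepsilon$ and $N$ such that, in any $N$ consecutive steps inside the ball, the gradient norm falls at some point to half its initial value or less. Otherwise, take counterexamples with $\varepsilon=1/N$, normalize their first gradients, and pass to a diagonal subsequence. The limit satisfies (4) with $M=A$ and has $\|g_k\|\ge\frac12$ for all $k$, contrary to Lemma 3.1.

A single step increases the gradient norm by at most a bounded factor, and $\|g_k\|$ is comparable to $\|x_k-x_*\|$. Hence a sequence starting close enough to $x_*$ stays in the ball and satisfies $\|g_k\|=O(2^{-k/N})\|g_0\|$. □

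## 4 Counterexamples

From now on, $A$ is a given positive definite matrix with $\theta\kappa\ge1$, so $n\ge2$. A starting point is called *trapped* if the method is defined for all $k$, all its stepsizes are positive, and $\inf_k\|x_k-x_*\|>0$.

We call a function $F\in C^\infty(\mathbb R^n)$ *admissible* if $F(x)=Q(x)$ for $\|x\|\ge1$ and $\|\nabla^2F-A\|\le\lambda_1/2$ everywhere. Such a function satisfies $\|\nabla F(x)-Ax\|\le\lambda_1/2$. Let $\mathcal J\supset[\lambda_1,\lambda_n]$ be an open interval with compact closure in $(0,\infty)$. By (3), there is an $R_0$ such that, for every admissible function,
$$\alpha_{k-1},\alpha_k\in\mathcal J\ \text{ and }\ \|\hat r_k\|\ge R_0\quad\Longrightarrow\quad\alpha_{k+1}\in\mathcal J. \tag{6}$$

Our functions are built by local modifications. Fix a smooth cutoff $\chi$ with $\chi(x)=1$ for $\|x\|\le\frac12$ and $\chi(x)=0$ for $\|x\|\ge1$. Suppose that a function is quadratic on the ball $\mathbb B(c,\rho)$. A *shift by $d$* in this ball is the addition of
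$$\chi\big((x-c)/\rho\big)\,d^T(x-c).$$
It adds $d$ to the gradient on the *inner ball* $\mathbb B(c,\rho/2)$. It changes the Hessian by $O(\|d\|/\rho)$, and only in the remaining annulus. With the same cutoff we can add a symmetric matrix $S$ to the Hessian on the inner ball, at the cost of a change $O(\|S\|)$ in the annulus.

We need three lemmas. The first brings a distant iterate back to the origin.

**Lemma 4.1** *Let $\mathcal J$ be as above, and let $\mathcal I\subset(\lambda_1,\lambda_1/\theta)$ be a compact interval. For each sufficiently large $R$, the following holds as $\tau\to0$, uniformly over admissible functions. If*
$$x_k=-Rv_1+O(\tau),\qquad g_{k-1}=O(\tau),\qquad\alpha_k\in\mathcal I,$$
*then $x_{k+2}=O(\tau)$ and $\alpha_{k+1},\alpha_{k+2},\alpha_{k+3}\in\mathcal J$.*

*Proof* The point $x_{k+1}=-(1-\lambda_1/\alpha_k)Rv_1+O(\tau)$ lies outside the unit ball. Thus $h_k=Ag_k$, while $h_{k-1}=H_{k-1}g_{k-1}=O(\tau)$. By (2), $\alpha_{k+1}=\lambda_1+O(\tau)$, which gives $x_{k+2}=O(\tau)$.

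Both $\hat r_{k+1}=(\theta I-A/\alpha_k)g_k$ and $\hat r_{k+2}=g_{k+2}-\gamma g_{k+1}$ have norm at least a fixed multiple of $R$. Since $\mathcal I\subset\mathcal J$, two applications of (6) finish the proof. □

The second lemma is the main construction. It sends an open set of states almost to a single state, arranges a cancellation in $\hat r_k$ from there, and uses the resulting long step to return to the original set.

**Lemma 4.2** *Let $\theta\kappa\ge1$ and $0<\varepsilon\le\lambda_1/2$. There are an admissible $F$ with minimizer $p_*$, an interval $\mathcal J$ as above, and $\eta\in(0,1)$ such that:*

(i) *$\|\nabla^2F-A\|\le\varepsilon$ everywhere, $\nabla^2F=A$ near $p_*$, and $v_1^T\nabla F(0)=0$;*

(ii) *from every state in $U=\{\|x\|<\eta\}\times\mathcal J\times\mathcal J$, the iteration is defined forever, has positive stepsizes, and satisfies $\|x_k-p_*\|\ge\eta$ for all $k$.*

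*Proof* Choose a matrix $B$ with eigenvectors $v_i$ and eigenvalues $a=\mu_1<\dots<\mu_n=b$ such that
$$\lambda_1<a<\lambda_1/\theta,\qquad b>\max\{\lambda_n,a/\theta\},\qquad \mu_i\ne\theta\mu_j\ \text{ for all } i,j.$$
Since $\theta\kappa\ge1$, $B$ can be taken arbitrarily close to $A$. Choose $\mathcal J$ with $\sup\mathcal J<b$, and choose $\mathcal I$ as in Lemma 4.1 with $a$ in its interior.

Starting from $Q$, change the Hessian to $B$ near the origin. Every later modification is made in a ball on which the current Hessian is $B$. The changes therefore do not accumulate, and we take each small enough to keep $\|\nabla^2F-A\|\le\varepsilon$.

*Step 1: concentrating the iterates.* Let $i_1,\dots,i_{3n}$ be the list $n,n-1,\dots,1$ repeated three times, and put $p_0=0$. For $j=1,\dots,3n$, make a shift by a small nonzero multiple $d_j$ of $v_{i_j}$ in a small ball about the current minimizer $p_{j-1}$. The new minimizer is $p_j=p_{j-1}-B^{-1}d_j$.

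We choose these shifts so that the following hold for every initial state in $\{0\}\times\overline{\mathcal J}\times\overline{\mathcal J}$, where $k=3j-3$ and $\mu=\mu_{i_j}$:

- $x_k=p_{j-1}$;
- $\alpha_k,\alpha_{k+1}$ lie in a compact subset of $(0,\infty)\setminus\{\mu,\mu/\theta\}$;
- $x_k,x_{k+1},x_{k+2}$ lie in the open inner ball of shift $j$, and outside the closed balls of all later shifts.

For $j=1$, the second property follows from $\sup\mathcal J<b$. Given the first two properties, the three points lie in the inner ball if $d_j$ is small. By (4), the vectors $g_k,g_{k+1},g_{k+2},\hat r_{k+1},\hat r_{k+2}$ are then multiples of $v_{i_j}$, bounded away from zero. Hence $\alpha_{k+2}=\mu$ and $x_{k+3}=p_j$.

By compactness, the next ball can be chosen to avoid $x_0,\dots,x_{k+2}$ for all these initial states. As $d_{j+1}\to0$, formula (3) with $M=B$ shows that $\alpha_{k+3},\alpha_{k+4}\to\mu$ uniformly. Since $\mu$ differs from $\mu_{i_{j+1}}$ and $\mu_{i_{j+1}}/\theta$, the induction continues.

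Now let $x_0$ be small instead of zero. The last two properties persist by continuity. Write $x_k=p_{j-1}+\Delta$. A Rayleigh quotient is stationary at an eigenvector, so $\alpha_{k+2}=\mu+O(\|\Delta\|^2)$. Consequently,
$$x_{k+3}-p_j=(I-B/\mu)(I-B/\alpha_{k+1})(I-B/\alpha_k)\Delta+O(\|\Delta\|^2).$$
These matrices commute, and $\prod_i(I-B/\mu_i)=0$. Each passage through the list $n,\dots,1$ therefore squares the error, up to a constant. Uniformly for $\alpha_0,\alpha_1\in\mathcal J$,
$$x_{3j}=p_j+O(\|x_0\|^4)\qquad(2n\le j\le3n). \tag{7}$$

Call the present function $F_1$, and put $p=p_{3n}$ and $N=9n$. Fix $R\ge2$ as in Lemma 4.1 and write
$$p+Rv_1=\ell q,\qquad \ell>0,\quad\|q\|=1.$$
Since $\|p\|<1$, we have $q^Tv_1>0$.

*Step 2: producing a long step.* We construct a separate function from $Q_B(x)=\frac12x^TBx$ and follow the single state $(x_0,\alpha_0,\alpha_1)=(0,a,a)$.

First shift by $\omega_0v_n$ in the unit ball, with a small fixed $\omega_0>0$. As in Step 1, $\alpha_2=b$ and $x_3$ is the new minimizer. Next, in a fixed small ball about $x_3$ whose closure avoids $x_0,x_1,x_2$, shift by $\omega(v_1+tv_n)$. Here $t$ ranges over a compact subinterval of $(0,\infty)$, and $\omega>0$ is small.

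By (3), $\alpha_3,\alpha_4=b+O(\omega)$. The points $x_3,\dots,x_7$ lie in the inner ball, and (4) applies to them. With $\beta=1-a/b$, we obtain
$$g_4=\omega\beta v_1+O(\omega^2),\qquad g_5=\big(\omega\beta^2+O(\omega^2)\big)v_1+O(\omega^3)v_n,$$
$$\alpha_5=\mathcal R_B\big((\theta b-a)v_1-\gamma btv_n\big)+O(\omega),\qquad\alpha_6=a+O(\omega^2).$$
The displayed Rayleigh quotient increases from $a$ to $b$ as $t$ runs over $(0,\infty)$, and $a<a/\theta<b$. For each small $\omega$, we can therefore choose $t$ in a fixed compact interval so that $\theta-a/\alpha_5=\omega$. Then
$$g_6=\omega\gamma\beta^2v_1+O(\omega^2),\qquad\hat r_6=\omega^2\beta^2v_1+O(\omega^3).$$
The $v_n$-coordinate of $g_6$ is $O(\omega^3)$, so the gradient at $x_7$ is $\tilde g=(I-B/\alpha_6)g_6=O(\omega^3)$.

Thus a closed ball about $x_7$, of radius a small fixed multiple of $\omega$, avoids $x_0,\dots,x_6$. In this ball, shift by $sq-\tilde g$, where $s=O(\omega^2)$. This changes the Hessian by $O(\omega)$ and leaves $x_0,\dots,x_7$ unchanged. Call the resulting function $\Phi_s$. Now $g_7=sq$, and (3) gives
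$$\alpha_7=\mathcal R_B(\hat r_6)-\alpha_6\frac{\hat r_6^T(sq-\tilde g)}{\|\hat r_6\|^2}=c_*(s_*-s), \tag{8}$$
where $c_*>0$ and $s_*=\omega^2\beta^2/(q^Tv_1)+O(\omega^3)>0$ do not depend on $s$.

For $s$ near $s_*$, we have $\|g_7\|/\|\hat r_7\|=O(\omega)$. By (5), whenever $\alpha_7>0$ and $\|H_7\|\le2\lambda_n$, it follows that $\alpha_8=a+O(\omega)$, however long step 7 is. Fix $\omega$ so small that this estimate puts $\alpha_8$ in $\mathcal I$ for all initial states near $(0,a,a)$ and all $s$ near $s_*$.

*Step 3: closing the loop.* For small $\tau>0$, determine $s$ by $c_*(s_*-s)=\tau s_*/\ell$, and define
$$F(x)=F_1(x)+\tau^2(\Phi_s-Q_B)\big((x-p)/\tau\big).$$
Near $p$, this is a copy of $\Phi_s$ scaled by $\tau$, up to an additive constant. All constants below are independent of $\tau$.

Take a state with $\|x_0\|<\tau^{3/4}$ and $\alpha_0,\alpha_1\in\mathcal J$. For small $\tau$, the points $x_0,\dots,x_{N-1}$ of Step 1 avoid $\mathbb B(p,\tau)$. By (7), $x_N=p+O(\tau^3)$. Since $i_{3n}=1$, the gradients $g_{N-2},g_{N-1}$ are within $O(\tau^3)$ of the line $\mathbb Rv_1$.

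At $x_N$ and $x_{N+1}$, the new term adds $\tau\omega_0v_n$ to the gradient. The vectors $\hat r_{N-1},\hat r_N$ are bounded away from zero and lie within $O(\tau)$ of $\mathbb Rv_1$. Because $v_n\perp v_1$, formula (3) with $M=B$ yields $\alpha_N,\alpha_{N+1}=a+O(\tau^2)$. Hence
$$\big((x_N-p)/\tau,\ \alpha_N,\ \alpha_{N+1}\big)=(0,a,a)+O(\tau^2).$$
By Step 2 and smooth dependence on the state,
$$x_{N+7}=p+O(\tau),\qquad g_{N+7}=\tau s_*q+O(\tau^2),\qquad\alpha_{N+7}=\tau s_*/\ell+O(\tau^2)>0.$$
It follows that $x_{N+8}=p-\ell q+O(\tau)=-Rv_1+O(\tau)$ and $\alpha_{N+8}\in\mathcal I$. Lemma 4.1 gives
$$x_{N+10}=O(\tau),\qquad\alpha_{N+10},\alpha_{N+11}\in\mathcal J.$$

Fix $\tau$ so small that $\|x_{N+10}\|<\tau^{3/4}$ for all the states considered. Then $N+10$ steps map this set of states into itself. During these steps all stepsizes are positive, and the gradient norms have a uniform positive lower bound. So the iterates avoid a fixed ball about the minimizer $p_*$ of $F$ forever.

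In a smaller ball about $p_*$, change the Hessian from $B$ back to $A$. Finally, choose $\eta\le\tau^{3/4}$ small enough for (ii), and note that $\nabla F(0)=d_1$ is orthogonal to $v_1$. □

To enter a scaled copy of $U$, a sequence has to jump over a wide range of distances in one step. The third lemma shows that most sequences make such jumps on an ill-conditioned planar quadratic. The use of a logarithmic recurrence goes back to [1].

**Lemma 4.3** *There are constants $C_\gamma,c_\gamma>0$, depending only on $\gamma$, with the following property. Let $n=2$, $\kappa\ge4/\theta$ and $f=Q$. If $x_0=\xi v_1+\zeta v_2$ with $|\zeta|\ge C_\gamma\kappa^{-1/2}|\xi|>0$, then the method never stops, $\|\hat r_{k+1}\|\ge c_\gamma\|g_k\|$ for all $k$, and $\|x_k\|^{1/k}\to0$.*

*Proof* Put $L=\log\kappa$ and
$$m_k=2\log\left|\frac{v_2^Tg_k}{v_1^Tg_k}\right|,\qquad u_k=\log\frac{\alpha_k-\lambda_1}{\lambda_2-\alpha_k},\qquad\phi_k=2\log\left|\frac{\lambda_2-\theta\alpha_k}{\lambda_1-\theta\alpha_k}\right|.$$
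By (4), as long as these numbers are finite,
$$u_0=u_1=m_0,\qquad m_{k+1}=m_k-2u_k,\qquad u_{k+2}=m_k+\phi_k. \tag{9}$$
We have $m_0=L+D$ with $D\ge2\log C_\gamma$. Let $\nu_k=-1$ for $k\equiv3,4,5,6\pmod 8$, and $\nu_k=1$ otherwise. We show by induction that, if $C_\gamma$ is large,
$$\nu_ku_k\ge L+\tfrac34\,2^{\lfloor k/4\rfloor}D. \tag{10}$$

Suppose that (10) holds at an index $k$. If $\nu_k=1$, then $\alpha_k\ge\lambda_2/2$, so $\theta\lambda_2/4\le\theta\alpha_k-\lambda_1\le\lambda_2$. If $\nu_k=-1$, then $\alpha_k-\lambda_1\le\lambda_1e^{-3D/4}\le\gamma\lambda_1/2$, so $\gamma\lambda_1/2\le\lambda_1-\theta\alpha_k\le\lambda_1$. In both cases $\gamma\lambda_2\le\lambda_2-\theta\alpha_k\le\lambda_2$. These bounds give $\|\hat r_{k+1}\|\ge c_\gamma\|g_k\|$ and
$$|\phi_k-\bar\phi_k|\le C_0,\qquad\text{where }\bar\phi_k=(1-\nu_k)L$$
and $C_0$ depends only on $\gamma$. Take $D\ge86C_0$. Since $u_2=m_0+\phi_0$ and $u_3=-m_0+\phi_1$, (10) holds for $k\le3$.

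Assume (10) up to index $k+3$, and put $W_j=u_{j+2}-2u_{j+1}+2u_j$. By (9), $W_0=m_0+\phi_0$ and $W_{j+1}+W_j=\phi_{j+1}-\phi_j$. Since $\bar\phi_{j+1}\ne\bar\phi_j$ only for even $j$,
$$|(-1)^jW_j-(m_0-\bar\phi_j)|\le(2j+1)C_0\qquad(j\le k+2).$$
We also have $u_{k+4}+4u_k=W_{k+2}+2W_{k+1}+2W_k$. The pattern of $\nu_k$ shows that $-\bar\phi_{k+2}+2\bar\phi_{k+1}-2\bar\phi_k$ lies in $[-4L,2L]$. Therefore
$$|u_{k+4}+4u_k|\le3L+D+(10k+13)C_0.$$
Let $i=\lfloor k/4\rfloor$. Using $\nu_{k+4}=-\nu_k$ and $10k+13\le43\cdot2^i$, we get
$$\nu_{k+4}u_{k+4}\ge L+3\cdot2^iD-D-\tfrac12\,2^iD\ge L+\tfrac34\,2^{i+1}D.$$
This proves (10).

Step $k$ multiplies the absolute values of the two gradient coordinates by at most $\kappa\min\{1,e^{u_k}\}$ and $\kappa\min\{1,e^{-u_k}\}$, respectively. By (10), $\|g_{k+8}\|/\|g_k\|\to0$, which gives the last assertion. □

We can now prove the converse of Theorem 3.1.

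**Theorem 4.1** *Let $0<\gamma<1$, let $A$ be positive definite with $(1-\gamma)\kappa\ge1$, and let $0<\varepsilon\le\lambda_1/2$. There is a strongly convex $f\in C^2(\mathbb R^n)$, of class $C^\infty$ away from its minimizer $x_*$, such that*
$$\nabla^2f(x_*)=A,\qquad\|\nabla^2f(x)-A\|\le\varepsilon\quad\text{for all }x, \tag{11}$$
*and the MBB method has an open set $\Omega$ of trapped starting points with $x_*\in\overline\Omega$. If $n=2$, then in addition*
$$\limsup_{\rho\to0}\frac{\operatorname{area}(\Omega\cap\mathbb B(x_*,\rho))}{\pi\rho^2}\ge1-\frac{C_\gamma}{\sqrt\kappa}, \tag{12}$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof* We construct smooth functions $f_j$ with minimizers $c_j$, and nested closed balls $\mathbb B_j$ about $c_j$ of radius at most $2^{-j}$, such that $\nabla^2f_j=A$ on $\mathbb B_j$. Start with $f_1=Q$. At stage $j$, take $F,\mathcal J,\eta$ from Lemma 4.2 with tolerance $2^{-j}\varepsilon$, and set
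$$f_{j+1}(x)=f_j(x)+\sigma_j^2(F-Q)\big((x-c_j)/\sigma_j\big).$$
The scale $\sigma_j$ is chosen below, always with $\mathbb B(c_j,\sigma_j)\subset\mathbb B_j$.

Let $\Omega_j$ be the set of starting points from which the iteration for $f_{j+1}$ reaches the scaled copy of $U$, having until then positive stepsizes and iterates outside the closed ball $\mathbb B(c_j,\sigma_j)$. This set is open. Choose $\mathbb B_{j+1}\subset\mathbb B(c_j,\sigma_j)$ of radius less than $\eta\sigma_j$. By Lemma 4.2, no sequence starting in $\Omega_j$ visits $\mathbb B_{j+1}$. The method, including its first step, is determined by the gradients at the iterates. Later stages therefore leave these sequences unchanged.

The functions $f_j$ converge in $C^2$ to a function $f$, which is smooth away from the common point $x_*$ of the balls. Since $\nabla f_j(x_*)=A(x_*-c_j)\to0$ and $\nabla^2f_j(x_*)=A$, this point is the minimizer and (11) holds. Every point of $\Omega=\bigcup_j\Omega_j$ is trapped.

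To see that $\Omega_j$ meets $\mathbb B_j$, apply the method to $F$ from $x_0=Rv_1$ with $R$ large. Because $v_1^T\nabla F(0)=0$, the exact line search gives $x_1=0$ and $\alpha_0=\alpha_1=\lambda_1$. By (6), $\alpha_2\in\mathcal J$, so $(x_1,\alpha_1,\alpha_2)\in U$. Hence $c_j+\sigma_jRv_1\in\Omega_j\cap\mathbb B_j$ for all small $\sigma_j$. This proves $x_*\in\overline\Omega$.

For (12), let $n=2$. After enlarging $C_\gamma$, we may assume $\kappa\ge4/\theta$. Translate $c_j$ to the origin. The cone of Lemma 4.3 occupies a fraction at least $1-C_\gamma\kappa^{-1/2}$ of every disc about the origin.

The sequences for $Q$ from this cone are bounded, and they scale with $x_0$. We can thus choose $\rho_j\le2^{-j}$ so that these sequences stay in the interior of $\mathbb B_j$ for all starting points of the cone in $\mathbb B(0,\rho_j)$, apart from a fraction at most $1/j$ of the disc.

Fix a large $R$. Call a scale $\sigma$ *bad for $x_0$* if the sequence for $Q$ satisfies $\eta\sigma\le\|x_k\|\le R\sigma$ for some $k$. Each $k$ makes an interval of values of $\log(1/\sigma)$ bad, of length $\log(R/\eta)$. For $x_0$ in the cone we have $\|x_k\|^{1/k}\to0$, so only $o(T)$ of these intervals meet $[T,2T]$ as $T\to\infty$.

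By dominated convergence and Fubini's theorem, there are arbitrarily small scales that are bad only on a part of the cone occupying a fraction at most $1/j$ of the disc. Take such a scale $\sigma_j\le\rho_j/j$. Take it also so small that $\|x_0\|,\|x_1\|>R\sigma_j$ outside a further fraction $1/j$.

For a remaining starting point, let $k\ge2$ be the first index with $\|x_k\|<\eta\sigma_j$. All earlier iterates have norm greater than $R\sigma_j$. So $x_0,\dots,x_k$ and $\alpha_0,\dots,\alpha_{k-1}$ are the same for $f_{j+1}$ as for $Q$. For $f_{j+1}$ we have
$$\|\hat r_{k-1}\|\ge c_\gamma\lambda_1R\sigma_j,\qquad\|\hat r_k\|\ge(\gamma\lambda_1R-2\lambda_n)\sigma_j.$$
If $R$ was chosen large enough, the scaled form of (6) gives $\alpha_k,\alpha_{k+1}\in\mathcal J$. Thus $x_0\in\Omega_j$.

Hence $\Omega_j$ occupies a fraction at least $1-C_\gamma\kappa^{-1/2}-3/j$ of $\mathbb B(c_j,\rho_j)$. Since $\|x_*-c_j\|\le\sigma_j\le\rho_j/j$, (12) follows. □

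The function just constructed is only known to be $C^2$ at its minimizer. The next theorem shows that more smoothness does not restore local convergence. Its condition (13) excludes one value of $\kappa$ besides the threshold itself.

**Theorem 4.2** *Let $0<\gamma<1$ and $0<\varepsilon\le\lambda_1/2$. With $\beta=1-1/\kappa$, assume that*
$$(1-\gamma)\kappa>1,\qquad\beta^2-\gamma(1-\gamma)\beta-\gamma\ne0. \tag{13}$$
*There is a function $f\in C^\infty(\mathbb R^n)$ that satisfies (11), equals a cubic polynomial near its minimizer $x_*$, and has an open set of trapped starting points whose closure contains $x_*$.*

*Proof* We first show that a cubic term produces a step of any prescribed length $\ell>0$ from points arbitrarily close to the minimizer. Write $a=\lambda_1$, $b=\lambda_n$, $\xi=v_1^Tx$ and $\zeta=v_n^Tx$. Consider a strongly convex function with bounded Hessian that equals
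$$P(x)=Q(x)+\xi\zeta^2+\tfrac13\xi^3$$
near the origin. There the $(\xi,\zeta)$-plane is invariant, and
$$\xi_{k+1}=\Big(1-\frac a{\alpha_k}\Big)\xi_k-\frac{\xi_k^2+\zeta_k^2}{\alpha_k},\qquad\zeta_{k+1}=\Big(1-\frac{b+2\xi_k}{\alpha_k}\Big)\zeta_k. \tag{14}$$
On this plane, $H_k-A$ has diagonal entries $\xi_k+\xi_{k+1}$ and off-diagonal entries $\zeta_k+\zeta_{k+1}$.

Start at $(\xi_0,\zeta_0)=(\delta,t\delta^2)$ and let $\delta\to0^+$. All estimates are uniform for $t$ in compact subsets of $(0,\infty)$. The symbol $\sim$ means equality up to a factor $1+O(\delta)$ in each coordinate.

We have $\alpha_0,\alpha_1,\alpha_2=a+O(\delta)$ and $\zeta_k\sim(1-\kappa)^kt\delta^2$ for $k\le3$. The condition $g_1^Tg_0=0$ gives $g_1\sim b\zeta_1(-\kappa t\delta,1)$, so $\xi_1=O(\delta^3)$. By (14), $\xi_2=O(\delta^4)$ and $\xi_3\sim-\zeta_2^2/a$. Consequently,
$$\hat r_2\sim b\zeta_1(\gamma\kappa t\delta,\ 1-\kappa-\gamma),\qquad\hat w_2-A\hat r_2=(O(\delta^4),O(\delta^5)).$$
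From (2) and (14), with positive constants $c_0,c_1,c_2$ independent of $t$,
$$b-\alpha_3\sim c_0t^2\delta^2,\qquad\xi_4\sim-\frac{\beta\zeta_2^2}a-\frac{\zeta_3^2}b\sim-c_1t^2\delta^4,\qquad\zeta_4\sim c_2t^3\delta^4.$$

For $k=3,4$, the first coordinate of $\hat r_k$ is $O(\delta^4)$ and the second has exact order $\delta^2$. Moreover, $\hat w_k-A\hat r_k=(O(\delta^4),O(\delta^6))$. Hence $\alpha_4,\alpha_5=b+O(\delta^4)$, and
$$\xi_5\sim\beta\xi_4,\qquad\xi_6\sim\beta\xi_5,\qquad\zeta_5=O(\delta^8),\qquad\zeta_6=O(\delta^{12}).$$

Now $\hat r_5\sim((\beta-\gamma)a\xi_4,-\gamma b\zeta_4)$, and $\beta>\gamma$ by (13). Thus $\alpha_6=\Lambda(t)+O(\delta)$, where $\Lambda$ increases strictly from $a$ to $b$. Restrict $t$ to a compact interval having the solution of $\Lambda(t)=a/\theta$ in its interior. The next stepsize is
$$\alpha_7=a+\frac{(\xi_6+\xi_7)\xi_6-\gamma(\xi_5+\xi_6)\xi_5}{\xi_6-\gamma\xi_5}+O(\delta^8). \tag{15}$$
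In particular, $\xi_8=O(\delta^8)$ and $\zeta_7,\zeta_8=O(\delta^{12})$.

The second coordinate of $\hat r_7$ is $O(\delta^{12})$. Its first coordinate is
$$\varrho=(\theta-a/\alpha_6)a\xi_6+O(\delta^8),$$
which has exact order $\delta^4$ and opposite signs at the two ends of the $t$-interval. By continuity, there is a subinterval on which $u=\varrho/(\gamma\xi_6^2)$ stays in $[\frac12,2]$ and takes both extreme values. On this subinterval $\xi_7\sim\gamma\xi_6$, and
$$\hat w_7=H_7\hat r_7+\gamma(H_7-H_6)g_6=(a\varrho-a\gamma\xi_6^2,\ 0)+O(\delta^{12}).$$
Therefore $\alpha_8=a(1-1/u)+O(\delta^4)$, which runs from about $-a$ to about $a/2$. Also, (15) and $g_8=(I-H_7/\alpha_7)g_7$ give
$$v_1^Tg_8\sim\frac{\beta^2-\gamma\theta\beta-\gamma}{\beta-\gamma}\,\xi_5\xi_7,\qquad v_n^Tg_8=O(\delta^{12}).$$

By (13), the first of these has exact order $\delta^8$ and a fixed sign. Reflecting $P$ and the starting points in $\xi$ if necessary, we have $g_8/\|g_8\|\to v_1$. By the intermediate value theorem, we can choose $t=t(\delta)$ so that $\alpha_8=\|g_8\|/\ell$. All stepsizes up to $\alpha_8$ are then positive, and by (1) and (5),
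$$x_9\to-\ell v_1,\qquad g_8\to0,\qquad\alpha_9\to\lambda_1. \tag{16}$$

It remains to aim this step. Obtain $A'$ from $A$ by lowering the eigenvalue of $v_1$ slightly, to some $\lambda_1'\in(\theta\lambda_1,\lambda_1)$. Apply Lemma 4.2 to $A'$ with a small tolerance, obtaining $F,p_*,\eta$ and $U$. Take $R$ large as in Lemma 4.1 for $A'$, with $\lambda_1$ in the interior of $\mathcal I$. Write $p_*+Rv_1=\ell Tv_1$, where $\ell>0$ and $T$ is a rotation with $\|T-I\|=O(1/R)$.

Using the cutoff in a ball of small radius $\rho<\eta$ about $p_*$, replace $F$ near $p_*$ by $F(p_*)+P(T^T(x-p_*))$. This changes the Hessian by $O(\|A-A'\|+1/R+\rho)$, which can be made as small as we wish. The new function is admissible for $A'$, and its sequences from $U$ are unchanged.

By (16), there are starting points tending to $p_*$ for which $x_9\to-Rv_1$, $g_8\to0$ and $\alpha_9\to\lambda_1$. By Lemma 4.1, $(x_{11},\alpha_{11},\alpha_{12})\in U$ for small $\delta$. Since $U$ is open, each such starting point has a neighborhood in $\mathbb R^n$ consisting of trapped points. Finally, rotating the whole example by $T^T$ makes the Hessian at the minimizer equal to $A$. □

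## 5 Conclusions

For constant $\gamma\in(0,1)$ and an exact first step, the unsafeguarded MBB method converges locally for all strongly convex $C^2$ functions with a given Hessian at the minimizer exactly when $\kappa<1/(1-\gamma)$. The BB method, which is the case $\gamma=0$, needs no restriction on $\kappa$. In contrast, the range of condition numbers that is safe for the MBB method shrinks to $\kappa=1$ as $\gamma\to0^+$.

The failure comes from cancellation in the two-step secant pair. All stepsizes on the trapped sequences are positive, so a test for negative curvature does not detect it. Our examples use very long steps and make no claim about algorithms with stepsize bounds or a line search in every iteration. They show that some safeguard is needed even near the solution. We do not know whether the density estimate (12) can hold for a $C^\infty$ function.
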